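\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\ind}{\mathbf 1}
\newcommand{\IA}{I_{\mathrm A}}
\newcommand{\IC}{I_{\mathrm C}}
\newcommand{\IM}{I_{\mathrm M}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Bet}{Beta}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}[section]

\title{Quantiles of Heterogeneous Coefficients\\ When Smoothness Is Used but Not Assumed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how short a confidence set for a quantile of fixed panel coefficients can be
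when the coefficients follow a smooth profile, but coverage may not rely on that fact.
With $n$ units and $T$ observations per unit, available intervals either depend on a
restriction such as smoothness and have length of order $n^{-1/2}T^{-1/4}$, or dispense
with it and have length of order $T^{-1/2}$. We show that the answer is
$n^{-1/5}T^{-2/5}$ and find the exact constant. A feasible set attains the bound when
$T^{1/2}\ll n\ll T^{7/4}$. It allows non-normal first-step estimators and estimated
standard errors, and its asymptotic coverage is uniform over all coefficient arrays.
When the coefficients scatter around the profile with a small standard deviation
$\omega$, the optimal length passes through infinitely many regimes. It is $\pi\omega$
in the first, whatever the shape of the scatter. In the $j$th it is $\omega$ times the
integral of the $j$th Christoffel function of the scatter distribution. In the normal
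model, one interval with finite-sample coverage attains all of these constants.
\end{abstract}

\section{Introduction}\label{sec:intro}

How precisely can we report a quantile of unit-specific effects that look smooth, if we
are unwilling to assume that they are? Suppose a lender measures the fall in mortgage
delinquency at each credit score and wants the lower quartile of these changes.
Neighboring scores probably have similar effects. Yet underwriting cutoffs could make
individual scores depart from any smooth curve, by amounts too small to see in a single
estimate. The lender would like an interval that is correct in either case and short if
the curve is in fact smooth.

\citet{ghl}, henceforth GHL, offer two procedures for this problem. Their normal
interval has length of order $n^{-1/2}T^{-1/4}$. It requires a local balance condition,
which they justify in the mortgage application by a smooth coefficient function on a
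grid. Their conservative interval $\IC$ needs no balance and has length of order
$T^{-1/2}$. They show that this order cannot be improved in the worst case, and that
balance cannot be reliably pretested. The array behind both negative results has a gap
of order $T^{-1/2}$ on each side of the target. Smooth arrays have no such gap, although
$\IC$ has length of exact order $T^{-1/2}$ at them too. This leaves open how much of the
benefit of smoothness can be obtained without trusting it.

This paper makes three contributions. First, we construct a confidence set whose
asymptotic coverage is uniform over all coefficient arrays. It needs the first-step
expansion of GHL, but neither their balance condition nor their local counts. A pilot
fit predicts each coefficient. A candidate quantile away from the pilot's own quantile
can be correct only if the pilot has put many units on the wrong side of it. We bound the
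number of such units by a quadratic function of the coefficients, and estimate that bound.

Second, we find the efficiency bound at a smooth array and show that this set attains it.
The smallest asymptotic expected length at level $1-\alpha$ is
\begin{equation}\label{eq:headline}
 2\,\E\bigl[(z_{1-\alpha}+Z)_+^{2/5}\bigr]
 \left\{\frac{5\,\Gamma(3/4)^8}{\pi^2}\cdot\frac{\bar\sigma^4}{f\,nT^2}\right\}^{1/5},
 \qquad Z\sim N(0,1).
\end{equation}
Here $f$ is the density of coefficients at the quantile and $\bar\sigma$ is the average
first-step standard deviation there. The gain over $\IC$ is of order $(n/\sqrt T)^{1/5}$,
which diverges throughout the growth range of GHL's normal theory. The bound also applies
to procedures designed with knowledge of the smooth function.

Finally, we let the coefficients deviate from the profile by independent errors with
standard deviation $\omega\ll T^{-1/2}$. As $\omega$ grows, more moments of these errors
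can be verified near the quantile. Each new even moment lowers the ratio of optimal length
to $\omega$. We locate all the transitions and give the exact constant between each
consecutive pair.

Several literatures are related. \citet{claggett} use resampling for quantiles of fixed
study effects in meta-analysis. \citet{jochmans} correct the bias of distributions
estimated from noisy random draws. \citet{brennan} and \citet{ignatiadis} give confidence
bounds for functionals of a mixing distribution, and the former find a fourth-power
dependence on the effect size in two-point mixtures. \citet{wang} show that adaptive
intervals for the null location in a Gaussian two-groups model pay an $n^{-1/4}$ term.
With unknown variance, their lower bounds also display transitions caused by moment
matching. Our exponent has the same origin as these fourth powers, namely that a variance
is harder to detect than a mean. Those papers treat units as exchangeable. Here the
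identity of each unit is informative, the relevant units change with the candidate value,
and we obtain exact constants.

Our methods borrow from earlier work as well. Minimizing expected length at a favored
parameter, subject to coverage everywhere, is the program of \citet{pratt}.
\citet{burris} apply it to individual small-area means, and \citet{armstrong} show that it
gains little for linear functionals over convex centrosymmetric classes. \citet{kania}
study tests that use predictions without relying on them. Checking a fit by estimating its
squared error underlies the confidence balls of \citet{li} and \citet{robins}. Our lower
bounds use product mixtures as in \citet{ingster}. The pairing of moment matching with
unbiased polynomial estimation follows \citet{lepski}, \citet{cailow}, and \citet{wuyang}.
To our knowledge, the rate and constant in \eqref{eq:headline}, the set attaining them, and
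the constants of Section~\ref{sec:residual} are new.

Section~\ref{sec:model} sets out the model. Sections~\ref{sec:adaptive}--\ref{sec:residual}
treat the confidence set, the efficiency bound, and residual heterogeneity, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:primitive} verifies the
conditions for smooth grids, and Appendix~\ref{sec:proofs} proves the theorems. Proofs of
the propositions and supporting lemmas follow in the Supplementary Materials.

\section{Model, pilot, and regular profiles}\label{sec:model}

\subsection{Model and target}

Unit $i=1,\ldots,n$ has a fixed scalar coefficient $\theta_i$. For $\tau\in(0,1)$, the
target is the order statistic $q_n=q_n(\theta)=\theta_{(k)}$, where $k=\lceil n\tau\rceil$.
The observations on each unit are divided into a main sample of size $T$ and a pilot sample
of size $T_0=o(T)$. The main sample of unit $i$ gives an estimate $\widehat\theta_i$ and a
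standard error $\widehat s_i=\widehat\sigma_i/\sqrt T$. The pilot samples, pooled across
units in any way, give predictions $\mu_i$ of the coefficients and $\widetilde\sigma_i$ of
the scales. Limits are taken as $n,T\to\infty$, and $c,C$ are positive constants that may
change between displays.

\begin{assumption}[First step]\label{ass:first}
The main samples are independent across units and independent of the pilot. For each $i$,
\[
 \widehat\theta_i-\theta_i=\frac1T\sum_{t=1}^T\psi_{it}+R_i,\qquad
 \E R_i^2\le C/T^2,\qquad \E(\widehat\sigma_i-\sigma_i)^2\le C/T .
\]
The $\psi_{it}$ are centered and independent across $t$, with $\E\psi_{it}^4\le C$ and
$\sigma_i^2=T^{-1}\sum_t\E\psi_{it}^2$. Also
$\sigma_i,\widehat\sigma_i,\widetilde\sigma_i\in[c,C]$.
\end{assumption}

Apart from the pilot, this is the first-order condition of GHL, who verify it for smooth
GMM. It places no restriction on the array. Write $s_i=\sigma_i/\sqrt T$. By the
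\emph{normal model} we mean independent observations $Y_{it}\sim N(\theta_i,\sigma_i^2)$
with known $\sigma_i\in[c,C]$, where $\widehat\theta_i$ is the main-sample mean.

\subsection{Regular profiles}

The next two conditions describe where length is evaluated. They are never used for
coverage. Let $g_1,\ldots,g_n$ be a deterministic profile, and put
\[
 q_g=g_{(k)},\qquad q_\mu=\mu_{(k)},\qquad \delta_n=n^{-1/5}T^{-2/5}.
\]

\begin{assumption}[Regular profile]\label{ass:profile}
$n/\sqrt T\to\infty$, and $\#\{i:|g_i-q_g|\le y\}\le Cny$ for all $y\ge1/n$. There are
$f>0$ and a distribution $\Lambda$ such that, whenever $\ell\to0$ and $n\ell\to\infty$,
\[
 \frac1{n\ell}\sum_iG\Bigl(\frac{g_i-q_g}{\ell},\sigma_i\Bigr)
 \to f\iint G(v,\sigma)\,dv\,\Lambda(d\sigma)
\]
for every continuous $G$ with compact support.
\end{assumption}

Thus $\Lambda$ is the distribution of scales among units near the quantile. Let
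$\bar\sigma=\int\sigma\,\Lambda(d\sigma)$. The growth condition implies
$1/n\ll\delta_n\ll T^{-1/2}$.

\begin{assumption}[Pilot accuracy]\label{ass:pilot}
$\max_i|\mu_i-g_i|=o_p(\delta_n)$ and $\max_i|\widetilde\sigma_i-\sigma_i|=o_p(1)$.
\end{assumption}

\begin{example}\label{ex}
In the lender's problem, $g_i$ is a smooth function evaluated at the $i$th credit score.
Proposition~\ref{prop:grid} shows that the smooth-grid conditions GHL use for local balance
imply Assumption~\ref{ass:profile}. It also shows that a piecewise linear fit to a
vanishing share of the loans satisfies Assumption~\ref{ass:pilot}.
\end{example}

\section{Adaptive inference}\label{sec:adaptive}

\subsection{Counting misplaced units}

Take a candidate $x=q_\mu+\ell$ with $\ell>0$, and define
\[
 A=\{i:\mu_i<x\},\qquad r=|A|-k+1,\qquad d_i=x-\mu_i .
\]
If $q_n\ge x$, at most $k-1$ coefficients lie below $x$. At least $r$ members of $A$ then
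have $\theta_i\ge x$. Hence, for any positive widths $w_i$,
\begin{equation}\label{eq:count}
 q_n\ge x\quad\Longrightarrow\quad
 M:=\sum_{i\in A}\frac{(\theta_i-x+w_i)^2}{w_i^2}\ge r .
\end{equation}
We estimate $M$ by
\[
 Q=\sum_{i\in A}\frac{(\widehat\theta_i-x+w_i)^2-\widehat s_i^{\,2}}{w_i^2}.
\]

The following informal calculation motivates the widths. Shifting many coefficients toward
$x$ is easy to detect. A less visible change sends coefficient $i$ up to $x$ with
probability $1-u_i$, and down to $x-d_i/u_i$ otherwise. This keeps its mean at $\mu_i$ and
adds variance $d_i^2(1-u_i)/u_i$. The evidence against the change is proportional to the
sum of these variances squared, each divided by $s_i^4$. About $n\ell$ units must move by
about $\ell$, so the evidence has order $nT^2\ell^5$. It is of order one when
$\ell\asymp\delta_n$. Minimizing it subject to $\sum_i(1-u_i)=r$ gives $u_i=U(d_i/h_i)$,
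where $h_i$ is proportional to $s_i$ and $U(y)\in(0,1)$ is the unique solution of
\begin{equation}\label{eq:cubic}
 U^3=y^4(1-U),\qquad y>0 .
\end{equation}
The constraint fixes the proportionality factor through
\[
 B=\int_0^\infty\{1-U(y)\}\,dy=\frac{\Gamma(3/4)^2}{\sqrt\pi}=0.8472\ldots
\]

\subsection{The confidence set}

Let $\widetilde\sigma$ be the average of $\widetilde\sigma_i$ over units with
$|\mu_i-q_\mu|\le T^{-1/2}$. For $0<\ell\le T^{-1/2}$ and $i\in A$, set
\[
 h_i=\frac{\ell\,\widetilde\sigma_i}{B\widetilde\sigma},\qquad
 w_i=\frac{d_i}{U(d_i/h_i)},\qquad
 \widehat a_i=\frac{\widehat s_i}{w_i},\qquad
 \widehat a_*=\max_{i\in A}\widehat a_i,
\]
\[
 \widehat V=2\sum_{i\in A}\widehat a_i^4,\qquad
 \widehat D=\widehat a_*^2+\widehat a_*\sqrt r
   +T^{-1/2}\Bigl(r+\sum_{i\in A}\widehat a_i^2\Bigr).
\]
Fix $\alpha\in(0,1/2)$, write $z=\Phi^{-1}(1-\alpha)$, and let $L_n\to\infty$. Reject $x$ when
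\begin{equation}\label{eq:reject}
 Q+z\widehat V^{1/2}+L_n\widehat D<r .
\end{equation}
Here $\widehat V$ estimates the leading variance of $Q$. The term $L_n\widehat D$ protects
against irregular pilots and first-step remainders, and is negligible at regular profiles.

Candidates beyond $q_\mu+T^{-1/2}$ inherit the decision made at that point. For $x<q_\mu$,
reverse the signs of $x$, $\widehat\theta_i$, and $\mu_i$, replace $k$ by $n-k+1$, and
apply the same rule. The value $q_\mu$ is never rejected. Let $\IA$ be the set of values
not rejected. The critical value is one-sided because the pilot determines in advance from
which side each candidate is tested.

\subsection{Coverage and length}

\begin{theorem}[Coverage at every array]\label{thm:cover}
Let $\mathcal P$ contain all coefficient arrays, first steps, and pilots satisfying
Assumption~\ref{ass:first} with common constants. Then
\[
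 \liminf_{n,T\to\infty}\ \inf_{P\in\mathcal P}P(q_n\in\IA)\ge1-\alpha .
\]
\end{theorem}

Coverage requires no relation between $n$ and $T$. For length we impose
\begin{equation}\label{eq:growth}
 L_n\gamma_n\to0,\qquad
 \gamma_n=\Bigl(\frac{\sqrt T}{n}\Bigr)^{1/5}+\Bigl(\frac{n}{T^{7/4}}\Bigr)^{2/5}.
\end{equation}
When $T^{1/2}\ll n\ll T^{7/4}$, one may take $L_n=\gamma_n^{-1/2}$. This range contains
the range $T^{1/2}\ll n=O(T^{3/2})$ of GHL's bias-corrected interval. Define
\[
 \delta_n^*=\Bigl(\frac{5B^4\bar\sigma^4}{f}\Bigr)^{1/5}\delta_n,\qquad
 \mathcal L(I)=\lim_{K\to\infty}\liminf_{n,T\to\infty}\E\min\{|I|/\delta_n^*,K\},
\]
where $|I|$ is Lebesgue measure. The truncation discards events of vanishing probability,
such as a failure of the pilot.

\begin{theorem}[Length at a regular array]\label{thm:length}
Suppose $\theta_i=g_i$ for all $i$, and Assumptions~\ref{ass:first}--\ref{ass:pilot} and
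\eqref{eq:growth} hold.
\begin{enumerate}
\item[(i)] For every $t\ne0$, $P(q_n+t\delta_n^*\in\IA)\to\Phi(z-|t|^{5/2})$.
\item[(ii)] For every $y>0$, with $C$ independent of $\alpha$ and $y$,
\[
 \limsup P\Bigl\{\sup_{x\in\IA}|x-q_n|>(z+y)^{2/5}\delta_n^*\Bigr\}\le C/y^2 .
\]
\item[(iii)] $\mathcal L(\IA)=2\E(z+Z)_+^{2/5}$. The same holds with $\limsup$ in the
definition of $\mathcal L$.
\end{enumerate}
\end{theorem}

At $\alpha=0.05$, part (iii) gives a length of about $2.76\{\bar\sigma^4/(fnT^2)\}^{1/5}$.
The set $\IA$ need not be connected. By part (ii), its convex hull is an interval of length
$O_p(\delta_n)$.

\begin{remark}
A poor pilot can make $\IA$ long. On the class $\mathcal F$ of GHL, which adds local count
bounds to the first-step condition, $\IC$ covers with probability tending uniformly to one.
Hence $\IA\cap\IC$ has asymptotic coverage at least $1-\alpha$ on $\mathcal F$. It keeps
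the worst-case length $O_p(T^{-1/2})$ and is never longer than $\IA$.
\end{remark}

\section{The efficiency bound}\label{sec:bound}

No valid procedure excludes a false value more often than $\IA$ does in the limit. The
competing set below may use the whole panel and may depend on the profile. It is required
to cover only at nearby arrays.

\begin{theorem}[Efficiency bound]\label{thm:bound}
In the normal model, let $g$ satisfy Assumption~\ref{ass:profile}. Let $I$ be a confidence
set such that, for every fixed $K$,
\begin{equation}\label{eq:localcover}
 \liminf_{n,T\to\infty}\ \inf_{\max_i|\theta_i-g_i|\le K\delta_n}
 P_\theta\{q_n(\theta)\in I\}\ge1-\alpha .
\end{equation}
Then, at $\theta=g$ and for every $t\ne0$,
\[
 \liminf P_g(q_g+t\delta_n^*\in I)\ge\Phi(z-|t|^{5/2}),
 \qquad \mathcal L(I)\ge2\E(z+Z)_+^{2/5}.
\]
\end{theorem}

Theorems~\ref{thm:cover}--\ref{thm:bound} establish \eqref{eq:headline}. The arrays in
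\eqref{eq:localcover} differ from $g$ by $o(T^{-1/2})$. Each has $\{f+o(1)\}n/\sqrt T$
coefficients within $T^{-1/2}$ on either strict side of its quantile, and at most $Cny$
within any distance $y\ge T^{-1/2}$. They therefore satisfy GHL's local counts with
suitable common constants. Requiring coverage only on such a class does not lower the bound.

The theorem also bears on intervals. For $0<y<z$, every valid interval contains both points
$q_g\pm(z-y)^{2/5}\delta_n^*$ with limiting probability at least $1-2\Phi(-y)$. Take
$y=\sqrt z$ here and in Theorem~\ref{thm:length}(ii). It follows that the convex hull of
$\IA$ is efficient among intervals as $\alpha\downarrow0$, with length
$2z^{2/5}\delta_n^*$ to first order.

\addtocounter{example}{-1}
\begin{example}[continued]
The proof constructs a random perturbation of the smooth credit-score profile whose data
law is contiguous to that of the profile itself. No specification test can consistently
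tell the two apart. Their quantiles differ by an amount of order $\delta_n$, which is of
order $(n/\sqrt T)^{3/10}$ times the length of GHL's normal interval. This is the size of
the error that the lender can exclude only by assumption.
\end{example}

\section{Residual heterogeneity}\label{sec:residual}

An observed characteristic seldom explains all heterogeneity. We now evaluate length under
a linking model of the type introduced by \citet{fay}:
\begin{equation}\label{eq:link}
 \theta_i=g_i+\omega\xi_i,\qquad \xi_i\stackrel{\mathrm{iid}}{\sim}\Xi .
\end{equation}
The scale $\omega$ may depend on $(n,T)$. The law $\Xi$ is fixed, with mean zero, variance
one, infinite support, and $\E e^{c\xi^2}<\infty$ for some $c>0$. The target is still the
realized order statistic, and coverage is still required at every array.
Assumption~\ref{ass:first} is imposed conditionally on the array.
Assumption~\ref{ass:pilot} and statements about length refer to the joint law.

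\begin{proposition}[Length under residual heterogeneity]\label{prop:resid}
Suppose \eqref{eq:link}, Assumptions~\ref{ass:first}--\ref{ass:pilot}, and
\eqref{eq:growth} hold, with $\delta_n\ll\omega\ll T^{-1/2}$. Let
$\chi=\bar\sigma\int\sigma^{-1}\Lambda(d\sigma)$. Then $\IA$ and its convex hull both have
length $\{\sqrt{10\pi\chi/3}+o_p(1)\}\,\omega$.
\end{proposition}

To see how much can be gained beyond this, let $p_0=1,p_1,p_2,\ldots$ be the orthonormal
polynomials of $\Xi$. For $j\ge1$, define
\[
 \lambda_j(y)=\frac1{\sum_{l=0}^jp_l(y)^2},\qquad
 \mathcal C_j=\int_{\mathbb R}\lambda_j(y)\,dy,\qquad
 \omega_j=(nT^{2j})^{-1/(4j+1)} .
\]
The function $\lambda_j$ is the Christoffel function of $\Xi$. When $n>\sqrt T$, the
thresholds start at $\omega_1=\delta_n$ and increase to $T^{-1/2}$. About $n\omega$ units
lie within $\omega$ of the quantile. Their $2j$th residual moment can be estimated
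accurately once $\omega\gg\omega_j$.

\begin{theorem}[Optimal length in every regime]\label{thm:stairs}
Consider the normal model. There is an interval $\IM$, constructed without knowledge of
$g$, $\omega$, $\Xi$, or $j$, such that $P_\theta(q_n\in\IM)\ge1-\alpha$ for all sample
sizes, arrays, and pilots independent of the main sample. Suppose further that
\eqref{eq:link} and Assumption~\ref{ass:profile} hold, with
$\omega_j\ll\omega\ll\omega_{j+1}$ for some fixed $j\ge1$. Then, for every $\epsilon>0$:
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:pilot},
$P\{|\IM|\le(\mathcal C_j+\epsilon)\omega\}\to1$.
\item[(ii)] Every interval $I$ with $\liminf\inf_\theta P_\theta(q_n\in I)\ge1-\alpha$ satisfies
\[
 \liminf P\{|I|\ge(\mathcal C_j-\epsilon)\omega\}\ge1-2\alpha ,
\]
even if it uses the whole panel and depends on $(g,\omega,\Xi)$.
\end{enumerate}
\end{theorem}

In particular, for $\alpha<1/4$ the optimal median length is asymptotic to
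$\mathcal C_j\omega$. The constant depends on neither the confidence level, the density
$f$, nor the first-step scales. The sequence $\mathcal C_j$ is strictly decreasing, and
\[
 \mathcal C_1=\int\frac{dy}{1+y^2}=\pi\ \text{ for every }\Xi,\qquad
 \mathcal C_2=\int\frac{2\,dy}{3+y^4}\approx1.95\ \text{ for normal }\Xi .
\]
By Proposition~\ref{prop:resid}, $\IA$ has the optimal order in every regime. If the scale
is constant near the quantile, as it is when a smooth profile crosses the target level
once, then $\chi=1$. In the first regime the hull of $\IA$ then has length about
$3.236\,\omega$, which is about three percent above the optimum.

The interval $\IM$ replaces the quadratic bound in \eqref{eq:count} by polynomial bounds of
higher degree. It combines countably many tests. Its purpose is to show that the constants
can be attained simultaneously, and we do not propose it for computation.

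\section{Conclusion}\label{sec:conclusion}

A smooth model can shorten confidence sets for an observed-population quantile by a
polynomial factor, even when coverage does not depend on it. The optimal length has order
$n^{-1/5}T^{-2/5}$ when the model is exact. It is determined by Christoffel functions when
there is residual heterogeneity.

The results have limits. The length calculations are asymptotic, and we report no numerical
evidence. Since $\gamma_n$ decreases slowly, the term $L_n\widehat D$ may matter in samples
of moderate size. We have not found the exact constant among connected sets at fixed
$\alpha$ when $\omega=0$, or at the transitions $\omega\asymp\omega_j$.
Theorem~\ref{thm:stairs}(i) is proved only for normal errors with known variances.

\appendix
\numberwithin{equation}{section}

\section{Primitive Conditions for Smooth Grids}\label{sec:primitive}

Compute unit-level estimates of $\theta_i$ and $\sigma_i$ from $T_0=\lceil T/\log T\rceil$
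pilot observations. Divide the units into $J=\lceil\delta_n^{-3/5}\rceil$ consecutive
blocks whose sizes differ by at most one. Within each block, let $\mu_i$ be the fitted
value from a least-squares regression of the coefficient estimates on a constant and $i$.
Let $\widetilde\sigma_i$ be the block average of the scale estimates.

\begin{proposition}[Smooth grids]\label{prop:grid}
Let $x_i=(i-1/2)/n$ and suppose $|g_i-g(x_i)|+|\sigma_i-\sigma(x_i)|\le Cn^{-2}$, where $g$
and $\sigma>0$ are twice continuously differentiable on $[0,1]$. Let $q$ be the
$\tau$-quantile of $g(X)$ for uniform $X$. Suppose the solutions $x_l^*$ of $g(x)=q$ are
finite in number and interior, with $g'(x_l^*)\ne0$. Let $T^{1/2}\ll n\ll T^{7/4}$. Then
Assumption~\ref{ass:profile} holds with $f=\sum_l|g'(x_l^*)|^{-1}$, and $\Lambda$ puts
weight $\{f|g'(x_l^*)|\}^{-1}$ on each $\sigma(x_l^*)$.

Suppose also that the unit-level pilot estimates are independent across units and satisfy
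the expansion and bounds of Assumption~\ref{ass:first} with $T_0$ in place of $T$. Then
Assumption~\ref{ass:pilot} holds under \eqref{eq:link} for any $0\le\omega\le T^{-1/2}$.
\end{proposition}

\section{Proofs for the Main Theorems}\label{sec:proofs}

All conditions are preserved by reversing signs and replacing $k$ by $n-k+1$. We therefore
treat candidates on the right only. Write
\[
 W_i=\frac{\sum_t\psi_{it}}{\sigma_i\sqrt T},\qquad \rho_i=\frac{R_i}{s_i},\qquad
 a_i=\frac{s_i}{w_i},\qquad m_i=\frac{\theta_i-x+w_i}{w_i}.
\]
Define $a_*,V,D$ as $\widehat a_*,\widehat V,\widehat D$, with $a_i$ in place of
$\widehat a_i$. Expanding the square gives
\begin{equation}\label{eq:decomp}
 \begin{gathered}
 Q=M+S+\mathcal R,\qquad M=\sum_Am_i^2,\qquad S=\sum_Aa_i^2(W_i^2-1),\\
 \mathcal R=2\sum_Aa_im_iW_i+2\sum_Aa_im_i\rho_i+\sum_Aa_i^2\zeta_i,
 \end{gathered}
\end{equation}
where $\zeta_i=2\rho_iW_i+\rho_i^2+1-\widehat\sigma_i^2/\sigma_i^2$. By
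Assumption~\ref{ass:first}, $\E|\rho_i|+\E|\zeta_i|\le CT^{-1/2}$. The Hermite polynomials
$H_l$ are defined by $e^{ux-u^2/2}=\sum_lu^lH_l(x)/l!$. They are orthogonal under $N(0,1)$,
with $\E H_l(Z)^2=l!$. In the lower bounds we write $T$ for the full sample size $T+T_0$,
which changes no limit.

\subsection{Proof of Theorem~\ref{thm:cover}}
\begin{proof}
Condition on the pilot. It suffices to consider an arbitrary sequence of models and
deterministic pilots with $q_n>q_\mu$, and to bound the probability of \eqref{eq:reject} at
$x=\min(q_n,q_\mu+T^{-1/2})$. By \eqref{eq:count}, the slack $\Delta=M-r$ is nonnegative.

\step{Step 1: absorb the remainder.}
Independence and $2|a_im_i|\le a_i^2+m_i^2$ give
\[
 \E|\mathcal R|\le2a_*\sqrt M+CT^{-1/2}\Bigl(M+\sum_Aa_i^2\Bigr)
 \le C\{L_n^{1/2}D+(L_n^{-1/2}+T^{-1/2})\Delta\}.
\]
The second inequality uses $a_*\sqrt M\le a_*\sqrt r+L_n^{1/2}a_*^2+L_n^{-1/2}\Delta$. The
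bounds on the scales give $\widehat D\ge c_0D$ for a constant $c_0>0$. By Markov's
inequality, $|\mathcal R|\le\Delta+c_0L_nD/2$ with probability tending to one. On this
event, rejection implies
\begin{equation}\label{eq:Sreject}
 S<-z\widehat V^{1/2}-c_0L_na_*^2/2 .
\end{equation}

\step{Step 2: bound the probability of \eqref{eq:Sreject}.}
Since $\E|\widehat V-V|\le CT^{-1/2}V$, we have $\widehat V/V\to_p1$. Uniformly in $i$,
$\E W_i^4=3+O(1/T)$, and $W_i\Rightarrow N(0,1)$ by the Berry--Esseen theorem. Hence
$\Var(S)/V\to1$. Convergence in law together with convergence of fourth moments also gives
\[
 \lim_{K\to\infty}\limsup_{n,T\to\infty}\sup_i\E\bigl[W_i^4\ind\{|W_i|>K\}\bigr]=0 .
\]
Lindeberg's theorem therefore yields
\begin{equation}\label{eq:clt}
 a_*^4/V\to0\quad\Longrightarrow\quad S/V^{1/2}\Rightarrow N(0,1).
\end{equation}
Pass to a subsequence along which $a_*^4/V$ converges. If the limit is zero,
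\eqref{eq:clt} bounds the limiting probability of \eqref{eq:Sreject} by $\alpha$.
Otherwise Chebyshev's inequality bounds the probability by $CV/(L_n^2a_*^4)\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:length}}
\begin{proof}
We condition on an arbitrary sequence of outcomes in the events of Lemma~\ref{lem:sums},
with $\omega=0$. Then $q_\mu-q_n=o(\delta_n)$. By Lemma~\ref{lem:expand}, the candidate
$q_\mu+\ell$ is accepted if and only if
\begin{equation}\label{eq:accept}
 \frac{S}{fn\ell}\ge\frac25\bigl\{1-z(\delta_n^*/\ell)^{5/2}\bigr\}+o_p(1).
\end{equation}
The remainder is uniform over $\epsilon\delta_n\le\ell\le T^{-1/2}$ for each fixed $\epsilon>0$.

\step{Step 1: prove (i).}
At $x=q_n+t\delta_n^*$ with $t>0$, we have $\ell/\delta_n^*\to t$. Lemma~\ref{lem:expand}
gives $V^{1/2}/(fn\ell)\to\frac25t^{-5/2}$ and $a_*^4/V\to0$. Thus \eqref{eq:accept} reads
$S/V^{1/2}\ge t^{5/2}-z+o_p(1)$, and \eqref{eq:clt} applies.

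\step{Step 2: prove (ii).}
We may assume $y\ge2$. Put $\ell_0=(z+y/2)^{2/5}\delta_n^*\ge\delta_n^*$. If a candidate
above $q_n+(z+y)^{2/5}\delta_n^*$ is accepted, then for large samples \eqref{eq:accept}
holds at some $\ell\in[\ell_0,T^{-1/2}]$. This forces
\[
 \sup_{\ell_0\le\ell\le T^{-1/2}}\frac{S}{fn\ell}\ge\frac{y}{5(z+y/2)}+o_p(1).
\]
By \eqref{eq:Ssup}, the second moment of the left side is at most $C(z+y/2)^{-2}$. The
constant is free of $\alpha$ and $y$ because $\ell_0\ge\delta_n^*$. Markov's inequality
gives (ii).

\step{Step 3: prove (iii).}
Let $J_K=[q_n-K\delta_n^*,q_n+K\delta_n^*]$. By (i), Fubini's theorem, and bounded convergence,
\[
 \E|\IA\cap J_K|/\delta_n^*\to\int_{-K}^K\Phi(z-|t|^{5/2})\,dt .
\]
As $K\to\infty$, the right side increases to $2\E(z+Z)_+^{2/5}$. For any set $I$ and any $K'$,
\begin{equation}\label{eq:sandwich}
 \frac{|I\cap J_{K/2}|}{\delta_n^*}\le\min\Bigl\{\frac{|I|}{\delta_n^*},K\Bigr\}
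 \le\frac{|I\cap J_{K'}|}{\delta_n^*}+K\ind\{I\not\subset J_{K'}\}.
\end{equation}
Take expectations and let $n,T\to\infty$. Then let $K'\to\infty$ using (ii), and finally
let $K\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}
\begin{proof}
Fix $0<t<t'$ and let $x=q_g+t\delta_n^*$. We construct a mixture of arrays with quantile
$x$, find the limit of its likelihood ratio, and apply the Neyman--Pearson argument.

\step{Step 1: construct the mixture.}
Put $d_i=x-g_i$ and $h_i=t'\delta_n^*\sigma_i/(B\bar\sigma)$. Choose $K$ so large that
$t'\int_{1/K}^K(1-U)>tB$, and let $\mathcal J=\{i:1/K\le d_i/h_i\le K\}$. For
$i\in\mathcal J$, set $u_i=U(d_i/h_i)$ and draw independently
\[
 \theta_i=\begin{cases}x&\text{with probability }1-u_i,\\
 x-d_i/u_i&\text{with probability }u_i.\end{cases}
\]
Leave the other coefficients at $g_i$. Then $\max_i|\theta_i-g_i|\le C\delta_n$. For
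$i\in\mathcal J$, equation \eqref{eq:cubic} gives
\[
 \E\theta_i=g_i,\qquad
 \{\Var(\theta_i)\}^2=\frac{d_i^4(1-u_i)^2}{u_i^2}=h_i^4u_i(1-u_i).
\]
By Assumption~\ref{ass:profile}, the number of coefficients moved to $x$ has mean
asymptotic to $fn\delta_n^*t'B^{-1}\int_{1/K}^K(1-U)$. Its variance is $O(n\delta_n)$. With
probability tending to one, it exceeds $\#\{i:g_i<x\}-k+1\sim fn\delta_n^*t$. Fewer than
$k$ coefficients are then strictly below $x$, while at least $k$ are at or below $x$. So
$q_n(\theta)=x$. If $\bar P$ is the mixed law of the data, \eqref{eq:localcover} gives
$\liminf\bar P(x\in I)\ge1-\alpha$.

\step{Step 2: expand the likelihood ratio.}
Let $\varepsilon=\sqrt T\delta_n\to0$, so that
$|\mathcal J|=O(n\delta_n)=O(\varepsilon^{-4})$. Write $Z_i=(\bar Y_i-g_i)/s_i$ and
$b_i=(\theta_i-g_i)/s_i=O(\varepsilon)$. The likelihood ratio is
\[
 \Pi=\frac{d\bar P}{dP_g}=\prod_{i\in\mathcal J}(1+\pi_i),\qquad
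 \pi_i=\E\bigl[e^{b_iZ_i-b_i^2/2}\mid Z_i\bigr]-1=\sum_{l\ge2}\frac{\E b_i^l}{l!}H_l(Z_i),
\]
where $b_i$ is drawn independently of $Z_i$. Under $P_g$ the $\pi_i$ are independent and
centered, with $\E\pi_i^2=(\E b_i^2)^2/2+O(\varepsilon^6)$. Taylor's theorem gives
$|\pi_i|\le C\varepsilon^2(1+Z_i^2)e^{|Z_i|}$. Hence $\sum_i\E|\pi_i|^3\to0$ and
$\sum_i\E\pi_i^4\to0$. By Assumption~\ref{ass:profile} and Lemma~\ref{lem:integrals},
\[
 \sum_{\mathcal J}\E\pi_i^2=\sum_{\mathcal J}\frac{h_i^4u_i(1-u_i)}{2s_i^4}+o(1)
 \to\varsigma^2:=\frac{5t'^5}{2B}\int_{1/K}^KU(1-U)\le t'^5 .
\]
Therefore $\sum\pi_i\Rightarrow N(0,\varsigma^2)$, $\sum\pi_i^2\to_p\varsigma^2$, and
$\log\Pi\Rightarrow N(-\varsigma^2/2,\varsigma^2)$.

\step{Step 3: transfer coverage to $P_g$.}
Take $\lambda=\exp(\varsigma^2/2-\varsigma z)$. Then
\[
 \bar P(x\in I)\le\lambda P_g(x\in I)+\E_g(\Pi-\lambda)_+ .
\]
The last term equals $1-\E_g\min(\Pi,\lambda)$, which tends to
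$1-\alpha-\lambda\Phi(z-\varsigma)$ by Step 2. Hence
$\liminf P_g(x\in I)\ge\Phi(z-\varsigma)\ge\Phi(z-t'^{5/2})$. Let $t'\downarrow t$. Fatou's
lemma and the first inequality in \eqref{eq:sandwich} give the bound on $\mathcal L(I)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stairs}}
\begin{proof}
We use $F^-$, $P_d^-$, and $b^\pm$ from Lemma~\ref{lem:moments}. Reversing signs exchanges
$b^+$ and $b^-$, and $b^++b^-=\mathcal C_j$. Steps 1--3 construct $\IM$ and bound its upper
endpoint. Step 4 gives the matching bound for any interval.

\step{Step 1: construct $\IM$ and prove coverage.}
A \emph{rule} consists of an integer $j\ge1$, rationals $b,\eta>0$, a finite rational grid
$-K=t_0<t_1<\cdots<t_{\bar l}=K$ with $K\ge1$, and polynomials $P_l$ with rational
coefficients and degree at most $2j$ such that
\[
 P_l(y)\le\ind\{y<t_{l-1}\}-\eta y^{2j}\qquad\text{for all }y\in\mathbb R .
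\]
There are countably many rules, and we fix an enumeration of them. For a given rule, define
\[
 \mathsf P(d,y)=\begin{cases}0,&d\le-K,\\ P_l(y),&t_{l-1}<d\le t_l,\\
 1-2y^2/d^2,&d>K.\end{cases}
\]
For an integer $p\ge1$, put
\[
 w=p\,\omega_j,\quad N=nw,\quad x=q_\mu+bw,\quad
 d_i=\frac{x-\mu_i}w,\quad y_i=\frac{\theta_i-\mu_i}w .
\]
Let $\widehat{\mathsf P}_i$ be obtained from $\mathsf P(d_i,y_i)$ by replacing each power
$y_i^l$ with $(s_i/w)^lH_l\{(\widehat\theta_i-\mu_i)/s_i\}$. With
$Z_i=(\widehat\theta_i-\theta_i)/s_i$, the generating function of the $H_l$ gives
\begin{equation}\label{eq:hermite}
 \widehat{\mathsf P}_i=\sum_{l\ge0}\frac{(s_i/w)^l}{l!}\,
 \partial_y^l\mathsf P(d_i,y_i)\,H_l(Z_i).
\end{equation}
In particular, it is unbiased given the pilot. The test rejects the hypothesis $q_n\ge x$
when $\sum_i\widehat{\mathsf P}_i>k+\eta N$.

For fixed pilot values, the size of this test is the supremum of its rejection probability
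over all arrays with $q_n\ge x$. This number depends only on the pilot and the known
scales. Run the test with the $\iota$th rule and integer $p$ if and only if its size is at
most $\alpha2^{-\iota-2}p^{-2}$. The upper endpoint of the closed interval $\IM$ is the
infimum of the rejected values $x$, or $+\infty$ if there are none. The lower endpoint is
defined by reversing signs. If $q_n\notin\IM$, some true hypothesis has been rejected. This
has probability at most $2\alpha\sum_{\iota,p\ge1}2^{-\iota-2}p^{-2}=\alpha\pi^2/12<\alpha$.

\step{Step 2: show that each fixed rule is eventually run.}
Fix a rule whose $j$ is that of the theorem. Take $p=\lfloor\omega/\omega_j\rfloor\to\infty$
and write $\varepsilon=\sqrt Tw$. Then $w/\omega\to1$, $\varepsilon\to0$, and
$N\varepsilon^{4j}=p^{4j+1}$. Condition on outcomes in the events of Lemma~\ref{lem:sums}.
Part (a) of that lemma gives $\sum_i(1+|d_i|)^{-2}\le CN$. For \emph{any} array, define
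\[
 \Delta=\sum_i\bigl[\ind\{y_i<d_i\}-\mathsf P(d_i,y_i)\bigr]
 \ \ge\ \eta\sum_{-K<d_i\le K}y_i^{2j}+\sum_{d_i>K}\frac{y_i^2}{d_i^2}.
\]
By \eqref{eq:hermite}, a unit with $-K<d_i\le K$ has
\[
 \Var(\widehat{\mathsf P}_i)\le C\sum_{l=1}^{2j}\varepsilon^{-2l}(1+|y_i|)^{4j-2l}
 \le C(\varepsilon^{-4j}+\varepsilon^{-2}|y_i|^{4j-2}).
\]
The second inequality bounds a geometric progression by its end terms. A unit with $d_i>K$
has variance at most $Cd_i^{-4}(\varepsilon^{-4}+\varepsilon^{-2}y_i^2)$. Since
$\sum|y_i|^{4j-2}\le(\sum y_i^{2j})^{2-1/j}$, we obtain
\begin{equation}\label{eq:polyvar}
 \frac{\Var(\sum_i\widehat{\mathsf P}_i)}{(\Delta+N)^2}
 \le C\,\frac{N\varepsilon^{-4j}+\varepsilon^{-2}(\Delta+N)^{2-1/j}}{(\Delta+N)^2}
 \le\frac C{N\varepsilon^{4j}}+\frac C{(N\varepsilon^{2j})^{1/j}}\le Cp^{-4}.
\end{equation}
The constant does not depend on the array. If $q_n\ge x$, then
$\E\sum_i\widehat{\mathsf P}_i=\#\{i:\theta_i<x\}-\Delta\le k-\Delta$. By Chebyshev's
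inequality the size is at most $Cp^{-4}$. The test is therefore run in all large samples.

\step{Step 3: prove (i).}
Both $|\ind\{d>0\}-\mathsf P(d,y)|$ and $|\ind\{y<d\}-\mathsf P(d,y)|$ are bounded by
$C(1+|d|)^{-2}(1+|y|)^{2j}$. At the realized array, Lemma~\ref{lem:sums} thus gives
$\Delta=O(N)$. It also gives $\#\{i:d_i>0\}=k+fN\{b+o(1)\}$ and
\[
 \sum_i\mathsf P(d_i,y_i)=k+fN\{b-\bar b+o(1)\},\qquad
 \bar b=\int\bigl[\ind\{v>0\}-\E\mathsf P(v,\xi)\bigr]dv .
\]
By \eqref{eq:polyvar}, the estimation error in this sum is $o_p(N)$. The test rejects with
probability tending to one if $b>\bar b+\eta/f$.

Such a rule exists for every rational $b>b^+$. Choose a grid that avoids the zeros of $p_j$.
Approximating the coefficients of $P^-_{t_{l-1}}(y)-2\eta(1+y^{2j})$ by rationals gives a
polynomial $P_l$ with
\[
 \eta(1+y^{2j})\le P^-_{t_{l-1}}(y)-P_l(y)\le3\eta(1+y^{2j}).
\]
This defines a rule. Since $F^-$ is monotone with values in $[0,1]$,
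\[
 \bar b\le\int_{-K}^K\bigl[\ind\{v>0\}-F^-(v)\bigr]dv+\max_l(t_l-t_{l-1})
 +6K\eta(1+\E\xi^{2j})+\frac2K .
\]
Taking $K$ large, and then the mesh and $\eta$ small, gives $\bar b+\eta/f<b$. The upper
endpoint is thus at most $q_\mu+bw$ with probability tending to one. The same argument on
the left proves (i).

\step{Step 4: prove (ii).}
Fix $b<b^+$. Now put $N=n\omega$, $x=q_g+b\omega$, and $d_i=(x-g_i)/\omega$. Take $\eta\in(0,1)$
and a grid on $[-K,K]$ that avoids the zeros of $p_j$. Define a second law for the array by
changing the distribution of $\xi_i$ in \eqref{eq:link} when $t_{l-1}<d_i\le t_l$. The new
distribution is the law $\nu_l$ supplied by Lemma~\ref{lem:moments}(c) at $d=t_l$. For these
units, $P(\theta_i<x)\le F^-(t_l)+\eta$. For all other units, $\ind\{\theta_i<x\}$ differs
from $\ind\{d_i>0\}$ with probability at most $d_i^{-2}$. By Assumption~\ref{ass:profile},
\[
 \limsup\frac{\E\#\{i:\theta_i<x\}-k}{fN}
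 \le b-\int_{-K}^K\bigl[\ind\{v>0\}-F^-(v)\bigr]dv+\max_l(t_l-t_{l-1})+2K\eta+\frac CK .
\]
Choose $K$, the grid, and $\eta$ so that the right side is negative. The count has variance
$O(N)$, so $q_n\ge x$ with probability tending to one. Under the second law, therefore,
$\liminf P(\sup I\ge x)\ge1-\alpha$.

It remains to compare the two data laws, which we do as in \citet{wuyang}. Let
$\varepsilon_i=\omega/s_i\to0$ and $Z_i=(\bar Y_i-g_i)/s_i$. If $\xi_i\sim\nu$, the density
of the data on unit $i$ relative to $\theta_i=g_i$ is
$\sum_m\varepsilon_i^m(\int y^md\nu)H_m(Z_i)/m!$. For $\nu=\Xi$, Jensen's inequality bounds
it below by $e^{-\varepsilon_i^2/2}$. The chi-square divergence for a changed unit is
therefore at most
\[
 e^{\varepsilon_i^2/2}\sum_{m\ge2j+2}\frac{\varepsilon_i^{2m}}{m!}
 \Bigl\{\int y^m\,d(\nu_l-\Xi)\Bigr\}^2\le C(\sqrt T\omega)^{4j+4}.
\]
Here the moments agree through order $2j+1$, and the squared $m$th moments are at most
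$C^mm!$. There are $O(N)$ changed units, and
$N(\sqrt T\omega)^{4j+4}=(\omega/\omega_{j+1})^{4j+5}\to0$. So the total variation distance
between the two data laws tends to zero. Under \eqref{eq:link} we conclude that
$\liminf P(\sup I\ge q_g+b\omega)\ge1-\alpha$. A union bound over the two endpoints proves (ii).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Akhiezer(1965)]{akhiezer} Akhiezer, N. I. (1965). \emph{The Classical Moment
Problem and Some Related Questions in Analysis}. Oliver and Boyd.
\bibitem[Armstrong and Koles\'ar(2018)]{armstrong} Armstrong, T. B. and M. Koles\'ar (2018).
Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683.
\bibitem[Brennan et~al.(2020)]{brennan} Brennan, J., R. Korlakai Vinayak, and K. Jamieson
(2020). Estimating the number and effect sizes of non-null hypotheses. \emph{ICML};
arXiv:2002.07297.
\bibitem[Burris and Hoff(2020)]{burris} Burris, K. and P. D. Hoff (2020). Exact adaptive
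confidence intervals for small areas. \emph{Journal of Survey Statistics and Methodology} 8;
arXiv:1809.09159.
\bibitem[Cai and Low(2011)]{cailow} Cai, T. T. and M. G. Low (2011). Testing composite
hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional.
\emph{Annals of Statistics} 39, 1012--1041.
\bibitem[Claggett et~al.(2014)]{claggett} Claggett, B., M. Xie, and L. Tian (2014).
Meta-analysis with fixed, unknown, study-specific parameters. \emph{Journal of the American
Statistical Association} 109, 1660--1671.
\bibitem[Fay and Herriot(1979)]{fay} Fay, R. E. and R. A. Herriot (1979). Estimates of income
for small places: An application of James--Stein procedures to census data. \emph{Journal of
the American Statistical Association} 74, 269--277.
\bibitem[Galvao et~al.(2026)]{ghl} Galvao, A. F., U. Hounyo, and J. Lin (2026). Quantiles of
heterogeneous coefficients in observed populations. arXiv:2605.01923.
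\bibitem[Ignatiadis and Wager(2022)]{ignatiadis} Ignatiadis, N. and S. Wager (2022).
Confidence intervals for nonparametric empirical Bayes analysis. \emph{Journal of the
American Statistical Association} 117, 1149--1166.
\bibitem[Ingster and Suslina(2003)]{ingster} Ingster, Yu. I. and I. A. Suslina (2003).
\emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Jochmans and Weidner(2024)]{jochmans} Jochmans, K. and M. Weidner (2024). Inference
on a distribution from noisy draws. \emph{Econometric Theory} 40, 60--97.
\bibitem[Kania et~al.(2026)]{kania} Kania, L., A. Chakraborty, E. Kennedy, L. Wasserman, and
S. Balakrishnan (2026). Optimal inference with black-box predictions. arXiv:2608.10155.
\bibitem[Lepski et~al.(1999)]{lepski} Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On
estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related
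Fields} 113, 221--253.
\bibitem[Li(1989)]{li} Li, K.-C. (1989). Honest confidence regions for nonparametric
regression. \emph{Annals of Statistics} 17, 1001--1008.
\bibitem[Pratt(1961)]{pratt} Pratt, J. W. (1961). Length of confidence intervals.
\emph{Journal of the American Statistical Association} 56, 549--567.
\bibitem[Robins and van der Vaart(2006)]{robins} Robins, J. and A. van der Vaart (2006).
Adaptive nonparametric confidence sets. \emph{Annals of Statistics} 34, 229--253.
\bibitem[Wang et~al.(2026)]{wang} Wang, Q., S. Chai, and C. Gao (2026). Adaptive confidence
intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.
\bibitem[Wu and Yang(2020)]{wuyang} Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian
mixtures via denoised method of moments. \emph{Annals of Statistics} 48, 1981--2007.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\Alph{section}}
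\begin{center}\Large Supplementary Materials\end{center}

\section{Proofs of Propositions}

\subsection{Proof of Proposition~\ref{prop:resid}}
\begin{proof}
Condition on outcomes in the events of Lemma~\ref{lem:sums}, and fix $\epsilon>0$. Since
$\delta_n/\omega\to0$, Lemma~\ref{lem:expand} shows that $S$ and $V^{1/2}$ are
$o_p(n\ell)$ uniformly over $\epsilon\omega\le\ell\le T^{-1/2}$. Uniformly on that range,
\[
 \frac{r-Q-z\widehat V^{1/2}-L_n\widehat D}{fn\ell}
 =\frac25-\frac{\pi\chi\omega^2}{3\ell^2}+o_p(1).
\]
The leading term increases in $\ell$ and vanishes at $\ell=b_0\omega$, where
$b_0=\sqrt{5\pi\chi/6}$. With probability tending to one, every
$\ell\in[\epsilon\omega,(b_0-\epsilon)\omega]$ is accepted and every
$\ell\ge(b_0+\epsilon)\omega$ is rejected. The same holds on the left. Since $\epsilon$ is
arbitrary, both lengths are $\{2b_0+o_p(1)\}\omega$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:grid}}
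\begin{proof}
We first count grid points, as GHL do in their Section SE.1, and then bound the pilot error.

\step{Step 1: verify Assumption~\ref{ass:profile}.}
The function $g$ is strictly monotone near each $x_l^*$ and bounded away from $q$
elsewhere. Hence $y\mapsto\Leb\{g\le y\}$ is continuously differentiable near $q$, with
value $\tau$ and derivative $f$ at $q$. For $y$ near $q$, the set $\{g\le y\}$ is a union of
boundedly many intervals. Therefore $\#\{i:g_i\le y\}=n\Leb\{g\le y\}+O(1)$. This gives
$q_g=q+O(1/n)$ and the count bound. For fixed $v<v'$, the number of grid points near
$x_l^*$ with $v\ell<g_i-q_g\le v'\ell$ is
$n\ell(v'-v)|g'(x_l^*)|^{-1}\{1+o(1)\}+O(1)$. At these points
$\sigma_i\to\sigma(x_l^*)$. Summing over $l$ gives the required limit.

\step{Step 2: verify Assumption~\ref{ass:pilot}.}
The growth conditions imply $\delta_n^{-4/3}\le T\le\delta_n^{-2}$ in large samples. Hence
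$nT=\delta_n^{-5}/T\ge\delta_n^{-3}$. Also $n/J\to\infty$. Rescale the regressor to $[-1,1]$
in each block. The intercept and slope are then linear in the unit estimates, with weights
$O(J/n)$. The fitting error has three parts.

The fit reproduces linear functions, so the approximation error is $O(J^{-2})$. The
centered variables $\omega\xi_i+T_0^{-1}\sum_t\psi_{it}$ have fourth moments $O(T_0^{-2})$.
Their contribution to each regression coefficient has fourth moment $O\{J^2/(nT_0)^2\}$, so
its maximum over blocks is $O_p\{J^{3/4}(nT_0)^{-1/2}\}$. The contribution of the remainders
has second moment $O(T_0^{-2})$, so its maximum is $O_p(J^{1/2}/T_0)$. Altogether,
\[
 \max_i|\mu_i-g_i|
 =O_p\bigl(\delta_n^{6/5}+\delta_n^{21/20}\sqrt{\log T}+\delta_n^{31/30}\log T\bigr)
 =o_p(\delta_n),
\]
because $\log T\le2\log(1/\delta_n)$. The same second-moment argument gives
$\max_i|\widetilde\sigma_i-\sigma_i|=O_p\{J^{-1}+(J/T_0)^{1/2}\}=o_p(1)$.
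\end{proof}

\section{Supporting Lemmas}

\begin{lemma}[The weight function]\label{lem:integrals}
The function $U$ increases continuously from zero to one. With $\vartheta(y)=U(y)/y$,
\[
 \vartheta^4=U(1-U),\qquad \vartheta(y)\le\min(1,y^{-1}),\qquad 1-U(y)\le\min(1,y^{-4}).
\]
Moreover, with integrals over $(0,\infty)$,
\[
 \int(1-U)=B,\qquad\int(1-U)^2=\frac{3B}5,\qquad
 \int\vartheta^4=\frac{2B}5,\qquad\int\vartheta^2=\frac{\pi}{3B}.
\]
\end{lemma}
\begin{proof}
The inverse of $U$ is $y=u^{3/4}(1-u)^{-1/4}$, which gives the first assertions. For
$a\ge0$ and $b>1/4$, the same substitution gives
\[
 \int U^a(1-U)^b
 =\tfrac34\Bet(a+\tfrac34,b+\tfrac34)+\tfrac14\Bet(a+\tfrac74,b-\tfrac14)
 =\frac{a+3b}{4b-1}\Bet(a+\tfrac34,b+\tfrac34).
\]
Take $(a,b)=(0,1)$, $(0,2)$, $(1,1)$, and $(\frac12,\frac12)$. The last case uses
$\Gamma(1/4)\Gamma(3/4)=\pi\sqrt2$.
\end{proof}

In the next two lemmas, \eqref{eq:link} holds with either $\omega=0$ or
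$\delta_n\ll\omega\ll T^{-1/2}$. Write
\[
 \bar\omega=\max(\omega,\delta_n),\qquad v_i=\mu_i-q_\mu,\qquad e_i=\theta_i-\mu_i .
\]

\begin{lemma}[Sums near the pilot quantile]\label{lem:sums}
Fix $j\ge1$ and let Assumptions~\ref{ass:profile} and \ref{ass:pilot} hold. There are
events, determined by the array and the pilot and with probability tending to one, such
that the following holds along every sequence of outcomes in them, for each $\epsilon>0$.
\begin{enumerate}
\item[(a)] $\max_i|\mu_i-g_i|=o(\delta_n)$, $\max_i|\widetilde\sigma_i-\sigma_i|\to0$, and
$\widetilde\sigma\to\bar\sigma$. In large samples,
\[
 \sum_{|v_i|\le y}(1+|e_i|/\bar\omega)^{2j+1}\le C_\epsilon ny
 \qquad\text{for all }y\ge\epsilon\bar\omega .
\]
\item[(b)] Let $\epsilon\bar\omega\le\ell\le T^{-1/2}$, $\omega/\ell\to\varpi$, and
$\max_i|\sigma_i'-\sigma_i|\to0$. Let $G(v,\sigma,e)$ be Borel and continuous except at
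finitely many values of $v$, with $|G|\le C(1+|v|)^{-2}(1+|e|)^{2j}$ for $\sigma$ in a
neighborhood of $[c,C]$. Then
\[
 \frac1{n\ell}\sum_iG\Bigl(\frac{v_i}\ell,\sigma_i',\frac{e_i}\ell\Bigr)
 \to f\iint\E G(v,\sigma,\varpi\xi)\,dv\,\Lambda(d\sigma).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\epsilon_n\to0$ slowly, and require $\max_i|\mu_i-g_i|\le\epsilon_n\delta_n$ and
$\max_i|\widetilde\sigma_i-\sigma_i|\le\epsilon_n$. Order statistics are Lipschitz in the
maximum norm. Hence, uniformly in $i$,
\begin{equation}\label{eq:close}
 v_i=g_i-q_g+o(\delta_n),\qquad e_i=\omega\xi_i+o(\delta_n).
\end{equation}
If $\omega>0$, add two requirements. The first is that
$\sum_{|g_i-q_g|\le y}(1+|\xi_i|)^{2j+1}\le C'ny$ for all $y\ge\omega$. For large $C'$,
Chebyshev's inequality at $y=2^l\omega$ bounds the total failure probability by
$C/(n\omega)\to0$. The second concerns the measure with mass $1/(n\omega)$ at each point
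$((g_i-q_g)/\omega,\sigma_i,\xi_i)$. We require it to be within $\epsilon_n$ of
$f\Leb\otimes\Lambda\otimes\Xi$ in a metric for vague convergence. This also has
probability tending to one. Indeed, the integral of a continuous function with compact
support has the right limiting mean by Assumption~\ref{ass:profile}, and has variance
$O\{1/(n\omega)\}$. The displayed bound in (a) now follows from \eqref{eq:close}.

Consider (b) for continuous $G$ with compact support. If $\varpi>0$, it follows from the
second requirement and \eqref{eq:close} by rescaling. If $\varpi=0$, then
$(n\ell)^{-1}\sum_{|v_i|\le K\ell}|e_i|/\ell\to0$ for each $K$. This follows from
\eqref{eq:close} when $\omega=0$ and from (a) otherwise. Assumption~\ref{ass:profile} then
gives the limit. The portmanteau theorem permits the stated discontinuities. For general
$G$, sum the bound in (a) over the shells $2^l\ell<|v_i|\le2^{l+1}\ell$. The terms with
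$|v_i|>K\ell$ or $|e_i|>K\ell$ contribute at most $C/K$ to the normalized sum. Letting
$K\to\infty$ proves (b). Finally, (b) with $\ell=T^{-1/2}$, applied to $\ind\{|v|\le1\}$
and $\sigma\ind\{|v|\le1\}$, gives $\widetilde\sigma\to\bar\sigma$.
\end{proof}

\begin{lemma}[Uniform expansion of the statistic]\label{lem:expand}
Let Assumptions~\ref{ass:first}--\ref{ass:pilot} and \eqref{eq:growth} hold. Condition on a
sequence of outcomes as in Lemma~\ref{lem:sums}, and fix $\epsilon>0$. Uniformly over
$\epsilon\bar\omega\le\ell\le T^{-1/2}$,
\[
 \frac r{fn\ell}\to1,\qquad
 \frac M{fn\ell}=\frac35+\frac{\pi\chi\omega^2}{3\ell^2}+o(1),\qquad
 \frac{V^{1/2}}{fn\ell}\sim\frac25\Bigl(\frac{\delta_n^*}\ell\Bigr)^{5/2},\qquad
 \frac{a_*^4}V\to0,
\]
and $|\mathcal R|+|\widehat V^{1/2}-V^{1/2}|+L_n\widehat D=o_p(n\ell)$. For $\ell_0$ in the
same range,
\begin{equation}\label{eq:Ssup}
 \E\sup_{\ell_0\le\ell\le T^{-1/2}}\Bigl(\frac S{n\ell}\Bigr)^2
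 \le C_\epsilon\Bigl(\frac{\delta_n}{\ell_0}\Bigr)^5 .
\end{equation}
\end{lemma}
\begin{proof}
Put $c_i=\widetilde\sigma_i/(B\widetilde\sigma)$ and
$y_i(\ell)=d_i/h_i=(1-v_i/\ell)/c_i$. The $c_i$ are bounded above and away from zero, and
do not depend on $\ell$. A unit belongs to $A$ if and only if $y_i>0$, and then
\begin{equation}\label{eq:weights}
 a_i=\frac{s_i\vartheta(y_i)}{c_i\ell},\qquad
 m_i=1-U(y_i)+\frac{e_i\vartheta(y_i)}{c_i\ell}.
\end{equation}

\step{Step 1: evaluate the deterministic terms.}
It suffices to consider sequences along which $\omega/\ell\to\varpi$. The number $r$ lies
between $\#\{i:0<v_i<\ell\}$ and $\#\{i:0\le v_i<\ell\}$, so Lemma~\ref{lem:sums}(b) gives
$r\sim fn\ell$. Apply the same lemma to $m_i^2$, with
$\sigma_i'=\widetilde\sigma_i\bar\sigma/\widetilde\sigma$. The cross term vanishes in the
limit because $\E\xi=0$. Lemma~\ref{lem:integrals} gives
\[
 \frac M{fn\ell}\to\int\Bigl\{\frac{\sigma}{B\bar\sigma}\cdot\frac{3B}5
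 +\varpi^2\frac{B\bar\sigma}{\sigma}\cdot\frac\pi{3B}\Bigr\}\Lambda(d\sigma)
 =\frac35+\frac{\pi\chi\varpi^2}3 .
\]
Similarly, $\sum_A\vartheta(y_i)^4\sim\frac25fn\ell$. Uniformly in $i$,
$a_i\sim B\bar\sigma\vartheta(y_i)/(\sqrt T\ell)$. Thus
$V\sim\frac45fn\ell B^4\bar\sigma^4/(T^2\ell^4)$, which is the stated formula. We also obtain
\begin{equation}\label{eq:abounds}
 a_*\le\frac C{\sqrt T\ell},\qquad\sum_Aa_i^2\le\frac{Cn}{T\ell},\qquad
 \frac{a_*^4}V\le\frac C{n\ell}\to0 .
\end{equation}

\step{Step 2: prove two maximal inequalities.}
Let $\varphi$ be one of $(1-U)\vartheta$, $\vartheta^2$, and $\vartheta^4$, extended by zero
to $y\le0$. For independent variables $X_i$, put
$X^*=\sup_{\ell_0\le\ell\le2\ell_0}|\sum_i\varphi\{y_i(\ell)\}X_i|$. We claim that
\begin{align}
 \E X_i=0,\quad\sum_{|v_i|\le y}\E X_i^2\le nyb^2\ \text{ for all }y\ge\ell_0
 \quad&\Longrightarrow\quad\E(X^*)^2\le Cn\ell_0b^2,\label{eq:max2}\\
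 \sum_{|v_i|\le y}\E|X_i|\le nyb\ \text{ for all }y\ge\ell_0
 \quad&\Longrightarrow\quad\E X^*\le Cn\ell_0b.\label{eq:max1}
\end{align}
Each $\varphi$ is a product of positive powers of $U$ and $1-U$, so it is unimodal. It is
also at most $\min(1,y^{-2})$. Write $\varphi=\int_0^1\ind\{\varphi>u\}\,du$. The set
$\{\varphi>u\}$ is an interval contained in $(0,u^{-1/2})$. At level $u$, therefore, only
units with $|v_i|\le C\ell_0u^{-1/2}$ contribute. Since $\int_0^1u^{-1/2}du<\infty$, this
proves \eqref{eq:max1}.

Because $y_i(\ell)$ is monotone in $\ell$, the indicator of $\varphi\{y_i(\ell)\}>u$ is a
difference of two nondecreasing zero--one functions of $\ell$. For each of these two
families, the sets of active units are nested as $\ell$ increases. The corresponding sums
are thus partial sums in a fixed order. Doob's inequality bounds the $L^2$ norm of the
supremum at level $u$ by $Cb(n\ell_0)^{1/2}u^{-1/4}$. Integrating over $u$ proves
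\eqref{eq:max2}.

\step{Step 3: bound the random terms.}
Substitute \eqref{eq:weights} into \eqref{eq:decomp}. Each sum becomes one or two sums of
the form in Step 2, multiplied by a power of $\ell$. Lemma~\ref{lem:sums}(a) gives
$\sum_{|v_i|\le y}(1+|e_i|/\ell_0)^2\le Cny$ for $y\ge\ell_0$. With suprema over
$[\ell_0,2\ell_0]$, inequality \eqref{eq:max2} yields
\[
 \E\sup\Bigl(\frac S{n\ell}\Bigr)^2\le\frac C{nT^2\ell_0^5},\qquad
 \E\sup\Bigl(\frac{\sum_Aa_im_iW_i}{n\ell}\Bigr)^2\le\frac C{nT\ell_0^3},
\]
and \eqref{eq:max1} yields
\[
 \begin{gathered}
 \E\sup\frac{|\sum_Aa_im_i\rho_i|}{n\ell}\le\frac C{T\ell_0},\qquad
 \E\sup\frac{|\sum_Aa_i^2\zeta_i|}{n\ell}\le\frac C{T^{3/2}\ell_0^2},\\
 \E\sup\frac{|\widehat V-V|}{(n\ell)^2}\le\frac{C}{\sqrt T\,nT^2\ell_0^5}.
 \end{gathered}
\]
All five bounds decrease geometrically over dyadic blocks. Summing the first proves
\eqref{eq:Ssup}, since $nT^2=\delta_n^{-5}$. Next, note that
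\[
 (nT\delta_n^3)^{-1/2}+T^{-3/2}\delta_n^{-2}=\gamma_n,\qquad
 T^{-1/2}\le(T\ell)^{-1}\le T^{-3/2}\ell^{-2}\quad\text{for }\ell\le T^{-1/2}.
\]
Summing the next three bounds from $\ell_0=\epsilon\bar\omega$ therefore gives
$\sup|\mathcal R|/(n\ell)=O_p(\gamma_n)$. The last bound, together with
$|\widehat V^{1/2}-V^{1/2}|^2\le|\widehat V-V|$, handles the estimated variance. Finally,
\eqref{eq:abounds} and $\widehat D\le CD$ give
\[
 \frac{\widehat D}{n\ell}\le C\bigl\{(nT\ell^3)^{-1}+(nT\ell^3)^{-1/2}+T^{-3/2}\ell^{-2}\bigr\}
 \le C_\epsilon\gamma_n ,
\]
and $L_n\gamma_n\to0$ by \eqref{eq:growth}.
\end{proof}

Let $\mathcal M_j$ be the set of distributions that share the first $2j$ moments of $\Xi$.
Define the nondecreasing functions
$F^-(d)=\inf_{\nu\in\mathcal M_j}\nu(-\infty,d)$ and
$F^+(d)=\sup_{\nu\in\mathcal M_j}\nu(-\infty,d]$, and put
\[
 b^+=\int\bigl[\ind\{v>0\}-F^-(v)\bigr]dv,\qquad
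 b^-=\int\bigl[F^+(v)-\ind\{v>0\}\bigr]dv .
\]

\begin{lemma}[Moment bounds]\label{lem:moments}
Let $p_j(d)\ne0$ and $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] There is a polynomial $P_d^-$ of degree at most $2j$ with
$P_d^-(y)\le\ind\{y<d\}$ for all $y$ and $\E P_d^-(\xi)=F^-(d)$.
\item[(b)] The numbers $b^\pm$ are finite and nonnegative, and $b^++b^-=\mathcal C_j$.
\item[(c)] There is a finitely supported distribution $\nu$ that shares the first $2j+1$
moments of $\Xi$ and has $\nu(-\infty,d)\le F^-(d)+\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use two classical facts behind the Chebyshev--Markov--Stieltjes inequalities
\citep[Chapters 1--2]{akhiezer}. First, for each real $\beta$, the polynomial
$p_{j+1}-\beta p_j$ has $j+1$ distinct real zeros, and the measure $\nu^\beta$ with mass
$\lambda_j(y)$ at each zero $y$ belongs to $\mathcal M_j$. Second, if $d$ is one of these
zeros, there are polynomials of degree at most $2j$ satisfying $P_d^-(y)\le\ind\{y<d\}$ and
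$P_d^+(y)\ge\ind\{y\le d\}$ for all $y$, with equality at every zero.

Choose $\beta=p_{j+1}(d)/p_j(d)$, so that $d$ is a zero. Every $\nu\in\mathcal M_j$ satisfies
\[
 \nu(-\infty,d)\ge\int P_d^-\,d\nu=\E P_d^-(\xi)=\nu^\beta(-\infty,d).
\]
This proves (a). In the same way, $F^+(d)=\nu^\beta(-\infty,d]$. Hence
$F^+-F^-=\lambda_j$ outside a finite set, and $b^++b^-=\mathcal C_j$. By Chebyshev's
inequality, both integrands are bounded in absolute value by $\min(1,v^{-2})$.
Nonnegativity follows from $\Xi\in\mathcal M_j$ and $\E\xi=0$.

For (c), note that every real $\beta'$ satisfies
$\int p_{j+1}p_j\,d\nu^{\beta'}=\beta'\int p_j^2\,d\nu^{\beta'}=\beta'$. The product
$p_{j+1}p_j$ has degree $2j+1$, and the lower moments of $\nu^{\beta'}$ are fixed. So the
$(2j+1)$th moment of $\nu^{\beta'}$ takes every real value as $\beta'$ varies. Choose
$\beta'$ so that $\nu=(1-\eta)\nu^\beta+\eta\nu^{\beta'}$ has the $(2j+1)$th moment of $\Xi$.
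\end{proof}

\end{document}
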